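\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\nnz}{nnz}

\begin{document}
\title{When Can an Inexact Margin Be Found in Logarithmic Time?\\
A Dichotomy for Shortlist Methods in Extreme Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast methods for classification with a large number $C$ of classes retrieve a short list of candidates and score only those. We determine when this can be done in logarithmic time and near-linear memory at every fixed margin, for all permutation- and sign-invariant convex constraints on the features and on each class vector. If a score of constant size cannot be assembled from vanishingly small terms, as for $\ell_1$ weights and $\ell_2$ features, we give a learner that needs $O(\log C)$ time per training example and $O(1)$ time per prediction, beyond reading the input. For this pair the constants are exponential in a power of the inverse margin and accuracy. For every other pair we prove an unconditional lower bound that is polynomial in $C$. It allows arbitrary learned memory contents, but requires the candidates to come from non-communicating searches that make few random accesses each. In the Euclidean case with margin $\gamma$, such a model of near-linear size needs $C^{1-\gamma^2-o(1)}$ searches. Hashing attains this exponent on our hard instances.
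\end{abstract}

\section{Introduction}

In text categorization, tagging and recommendation, the number $C$ of classes can run into the millions. A multi-class support vector machine \cite{CS} evaluates all $C$ scores whenever it predicts, and again whenever it computes a margin during training. A central question of the area is whether this cost can be made logarithmic in $C$ without giving up accuracy or memory \cite{CL,DKLM}.

Several remedies work well in practice. Label trees and forests \cite{CL,DKLM,PV} learn to route an example to a few classes. Belyy and Sholokhov \cite{BS} keep the support vector machine, with $\ell_2$ or $\ell_1$ regularization, and let a nearest neighbor index supply an inexact margin. The guarantees are much weaker than the experiments suggest: hashing costs a power of $C$ per query \cite{NS,ALRW}, and the sublinear $\ell_1$ method of \cite{BOB} still pays for all classes in each iteration.

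Known lower bounds do not close the gap. The trade-off of Andoni, Laarhoven, Razenshteyn and Waingarten \cite{ALRW,ALRW2} assumes that routing is fixed before the data are seen, and its authors conjecture a data-dependent version. The data-dependent bound of \cite{AR} needs the whole partition to have a sublinear description. General cell-probe bounds for this problem are logarithmic \cite{PTW}. The conditional bound of \cite{Rub} applies only to a sufficiently small gap.

We show that the answer depends on the regularizer, and that the two variants in \cite{BS}, read as constraints on each class vector, lie on opposite sides. We make three contributions.
\begin{enumerate}
\item We attach a number $\kappa$ to each symmetric pair of feature and weight constraints. If $\kappa=0$, shortlists of constant length suffice at every fixed margin. If $\kappa>0$, near-linear-size models with few random accesses per search need polynomially long shortlists at every margin below $\kappa$.
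\item For $\kappa=0$ we give a training algorithm with logarithmic time per example, at fixed margin and accuracy. It competes with the best hinge risk on every distribution.
\item For Euclidean constraints we prove a trade-off between memory, random accesses and shortlist length, which is tight on our instances for one random access per search. The searches may be adaptive and the memory learned. The method also limits negative samplers and voting ensembles.
\end{enumerate}

Section 2 sets up the framework, proves the dichotomy and treats the two regularizers. Section 3 compares the bounds. The lower bounds are proved in the Appendix.

\section{Multi-class Margin Classification}

Vectors are finitely supported real sequences, so the dimension is arbitrary. Let $\DD$ be a distribution on $\XX\times[C]$. The margin of a score function $f$ and its hinge risk at scale $\rho$ are
\[
m_f(x,y)=f(x,y)-\max_{y'\ne y}f(x,y'),\qquad
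L_\rho(f)=\E_\DD\big(1-m_f(x,y)/\rho\big)_+ .
\]
We identify $\mathbf W=(\omega_1,\dots,\omega_C)\in\WW^C$ with $f(x,y)=\ip{\omega_y}{x}$. The distribution is \emph{$\gamma$-separable} if some $\mathbf W\in\WW^C$ has margin at least $\gamma$ almost surely.

\begin{definition}
The pair $(\XX,\WW)$ is \emph{symmetric} if both sets are convex and invariant under permutations and sign changes of coordinates, all entries lie in $[-1,1]$, and $\ip wx\le1$ on $\WW\times\XX$. Its \emph{flatness} is
\[
\kappa=\lim_{\eta\downarrow0}\varphi(\eta),\qquad
\varphi(\eta)=\sup\Big\{\sum_j|w_jx_j| : w\in\WW,\ x\in\XX,\ \max_j|w_jx_j|\le\eta\Big\}.
\]
\end{definition}

Write $x^{[k]}$ for the restriction of $x$ to its $k$ entries of largest absolute value, and let
\[
\tau(k)=\sup_{w\in\WW,\,x\in\XX}\max\big\{|\ip{w}{x-x^{[k]}}|,\ |\ip{w-w^{[k]}}{x}|\big\}.
\]
By convexity and sign invariance, shrinking entries keeps a vector in its set. Hence truncating both vectors changes a score by at most $2\tau(k)$.

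\begin{lemma}\label{lem:trunc}
For a symmetric pair, $\tau(k)\le\varphi(1/k)$. If $\XX$ and $\WW$ are the unit balls of $\ell_p$ and $\ell_q$, and $\theta=1/p+1/q-1\ge0$, then $\tau(k)\le k^{-\theta}$. In that case $\kappa=0$ for $\theta>0$ and $\kappa=1$ for $\theta=0$.
\end{lemma}
\begin{proof}
Let $w^*,x^*$ be the decreasing rearrangements of the absolute values. Then $|\ip w{x-x^{[k]}}|\le\sum_iw_i^*x_{i+k}^*$. Let $\tilde w\in\WW$ be the average of the right shifts of $w^*$ by $1,\dots,k$ places. Since $x^*$ is non-increasing,
\[
\ip{\tilde w}{x^*}\ge\sum_iw^*_ix^*_{i+k},\qquad
\tilde w_jx_j^*\le\frac1k\sum_{i<j}w_i^*x_i^*\le\frac1k .
\]
The same argument with $w$ and $x$ exchanged completes the first claim.

For the norm balls, use H\"older's inequality and $\|x-x^{[k]}\|_s\le k^{1/s-1/p}$ for $s\ge p$. The latter holds because the remaining entries are at most $k^{-1/p}$. If $\theta>0$, then $\varphi(\eta)\le k\eta+\tau(k)$ gives $\kappa=0$. If $\theta=0$, vectors with many equal entries give $\kappa=1$.
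\end{proof}

Our lower bounds charge only for memory accesses.

\begin{definition}\label{def:model}
A \emph{shortlist model} has $M$ memory cells of $b\ge\log_2\max\{M,C\}$ bits, and \emph{size} $S=Mb$. The cells form a rooted forest. The shape of the forest and the contents of the cells are arbitrary functions of $\DD$ and of a shared random string.

On input $x$ the model runs $t$ \emph{searches}. Each reads at most $H$ cells and outputs a label. Its next address and its output are arbitrary functions, fixed independently of $\DD$, of its own index, $x$, the random string, and the cells that this search has read. The search declares each read to be a \emph{jump}, which goes to any root, or a \emph{descent}, which goes to a child of the cell just read. It makes at most $h$ jumps. The outputs form the shortlist $\mathcal L(x)$.

A sequence of models with $C\to\infty$ has \emph{overhead} $u\ge0$ if
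\[
b,H\le C^{o(1)}\qquad\text{and}\qquad \max\{1,HS/C\}^{h}\le C^{u+o(1)} .
\]
\end{definition}

If every cell is a root, each search is an arbitrary adaptive cell-probe algorithm. A walk down a tree with learned routers has $h=1$, whatever its depth. A bucket of labels is read by one search per slot. Overhead $0$ includes all models with $S,\,bC,\,HC\le C^{1+o(1)}$ and $h=O(1)$. It also includes all models with $S/C$, $b$ and $H$ polylogarithmic and $h=o(\log C/\log\log C)$. Since the memory may depend on $\DD$ itself, unlimited training data and training time are allowed.

\begin{theorem}\label{thm:main}
Let $(\XX,\WW)$ be a symmetric pair with flatness $\kappa$.
\begin{enumerate}
\item[(a)] If $\kappa=0$, then for every $\gamma>0$ there is a constant $A$, independent of $C$, with the following property. There is a shortlist model with $t\le A$, $H=O(1)$ and $S\le AC\log C$ for which $\PP[y\in\mathcal L(x)]\ge1-1/C$ on every $\gamma$-separable distribution.
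\item[(b)] Let $0<\gamma<\kappa$ and $0\le r<1-\gamma^2/\kappa^2$. For every sequence of shortlist models with overhead $0$ and $t\le C^r$, there are $\gamma$-separable distributions on which $\PP[y\in\mathcal L(x)]=O(1/\log C)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Theorems \ref{thm:index} and \ref{thm:lower}, which are proved independently below.

(a) By Lemma \ref{lem:trunc} we can choose $k$ with $\tau(k)\le\gamma/10$. Apply Theorem \ref{thm:index} to the vectors $\omega_y^{[k]}$ and the query $x^{[k]}$, with $R=\sqrt k$ and $\varepsilon=\gamma/2$. The shortlist contains a class whose score is within $4\tau(k)+\varepsilon<\gamma$ of the best, and this class must be $y$.

To store the dictionary, replace each key by a shared random fingerprint of $O(\log(AC))$ bits. Two stored keys collide with probability at most $1/C$ in total, and a false match only adds a candidate. Perfect hashing \cite{FKS} stores the fingerprints in a linear number of cells with $O(1)$ reads per lookup.

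(b) Choose $\alpha\in(\gamma/\kappa,\sqrt{1-r})$, and put $d=\lceil\log^2C\rceil$ and $\eta=d^{-2}$. There are non-negative $w\in\WW$ and $x\in\XX$ with $\ip wx\ge\kappa-\eta$ and all $w_jx_j\le\eta$. Greedily form $d$ disjoint blocks of coordinates, each contributing between $\sigma=(\kappa-\eta)/d-\eta$ and $\sigma+\eta$. Zero the other coordinates, and shrink $x$ so that each block contributes exactly $\sigma$. For $z\in\{\pm1\}^d$, let $x^z$ and $w^z$ carry the sign $z_i$ on block $i$. Then
\[
\ip{w^{z'}}{x^z}=\sigma\ip{z'}z,\qquad \sigma d\to\kappa .
\]

Map the random instance of Theorem \ref{thm:lower} through this embedding. By \eqref{eq:margin}, the margin is at least $\gamma$ except with probability $1/C$. Given the class vectors, condition on this event. This gives a $\gamma$-separable distribution, and changes probabilities by at most $1/C$ on average. The model induces a model on $\{\pm1\}^d$ with the same parameters. Theorem \ref{thm:lower}(a) with $u=0$ bounds its average success probability by $O(1/\log C)$, so some choice of class vectors proves the claim.
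\end{proof}

\paragraph{Margin approximation.}
The index behind part (a) combines two classical ideas: filing a sparse vector under all its small sub-patterns, as in subset query structures \cite{CIP}, and Monien's representative families \cite{Mon}. The second is needed because weights can be negative, so a class that matches a good pattern may still score badly. Running times are for a real RAM with rounding, and are in expectation only because we use hash tables.

\begin{theorem}\label{thm:index}
Let $k,R\ge1$ and $0<\varepsilon\le1$. For $\|\omega_y\|_2\le R$, let $\hat\omega_y$ be $\omega_y$ with its entries rounded towards zero to multiples of $\varepsilon/(2k)$. There are $A=(2kR/\varepsilon)^{O(k)}$ and a dictionary with at most $AC$ entries such that the following hold.
\begin{enumerate}
\item[(i)] Given a $k$-sparse $x$ with $\|x\|_\infty\le1$, and optionally an excluded label, at most $A$ lookups determined by $x$ return a list that contains a maximizer of $\ip{\hat\omega_y}x$ over the remaining labels. The true score of such a maximizer is within $\varepsilon$ of the best remaining score.
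\item[(ii)] Replacing one vector $\hat\omega_y$ takes time $A\log C$.
\end{enumerate}
The answers are deterministic, so queries and updates may be chosen adaptively.
\end{theorem}

\begin{proof}
Rounding changes a score by at most $\varepsilon/2$. Each $\hat\omega_y$ has at most $a=(2kR/\varepsilon)^2$ non-zero entries, which take at most $v=4kR/\varepsilon$ values.

Call $\mathcal F'\subseteq\mathcal F$ \emph{$j$-representative} if, for every set $B$ with $|B|\le j$ that is disjoint from some member of $\mathcal F$, some member of $\mathcal F'$ is disjoint from $B$. A non-empty family of sets of size at most $a+1$ has a $j$-representative subfamily of size at most $(a+2)^j$. To build it, take any member $U$. If $j>0$, add for each $e\in U$ a $(j-1)$-representative subfamily of the members that avoid $e$. If $B$ meets $U$ in $e$, the subfamily for $e$ handles $B\setminus\{e\}$.

A \emph{pattern} is a vector $P$ on the rounding grid with at most $k$ non-zero entries. Class $y$ \emph{contains} $P$ if $\hat\omega_y$ agrees with $P$ on $\supp P$. A class contains at most $(a+1)^k$ patterns. Treating labels as distinct from coordinates, define for such a pair
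\[
U_{y,P}=(\supp\hat\omega_y\setminus\supp P)\cup\{y\}.
\]
For each pattern $P$, the dictionary stores the labels of a $(k+1)$-representative subfamily of $\{U_{y,P}: y\text{ contains }P\}$, under the keys $(P,1),(P,2),\dots$

A query reads the families of all the at most $(v+1)^k$ patterns supported in $\supp x$. Let $y^*$ be a maximizer, and let $P$ be the restriction of $\hat\omega_{y^*}$ to $\supp x$. Let $B$ consist of $\supp x\setminus\supp P$ and the excluded label. The set $U_{y^*,P}$ avoids $B$, so $U_{y,P}$ avoids $B$ for some stored $y$. This $y$ is not excluded, and $\hat\omega_y$ agrees with $\hat\omega_{y^*}$ on $\supp x$. This proves (i).

For (ii), place the labels at the leaves of a balanced binary tree. Each node keeps such a dictionary for the labels below it. Its family for $P$ is a representative subfamily of the union of its children's families for $P$, and is therefore representative for all these labels. Changing $\hat\omega_y$ affects only its old and new patterns, at $O(\log C)$ nodes. Each family is recomputed in time $(a+2)^{O(k)}$.
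\end{proof}

\subsection{Multi-Class Support Vector Machines}

\paragraph{$\ell_2$-regularization.}
Fix $0<\alpha<1$. The \emph{random instance} draws $\omega_1,\dots,\omega_C$ independently and uniformly from $\{\pm1\}^d$. The label $y$ is uniform, and $x$ is obtained from $\omega_y$ by flipping each sign independently with probability $(1-\alpha)/2$. For fixed $\alpha'<\alpha$, Hoeffding's inequality gives
\begin{equation}\label{eq:margin}
\PP\Big[\ip{\omega_y}x-\max_{y'\ne y}\ip{\omega_{y'}}x<\alpha'd\Big]\le Ce^{-\Omega(d)} .
\end{equation}
Thus, if $d/\log C\to\infty$ and all vectors are scaled to unit length, an exact linear classifier has margin $\alpha-o(1)$ with high probability.

\begin{theorem}\label{thm:lower}
Fix $r,u\ge0$ and consider the random instance.
\begin{enumerate}
\item[(a)] Suppose that
\begin{equation}\label{eq:curve}
\sqrt r+\alpha\sqrt u<\sqrt{1-\alpha^2}.
\end{equation}
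Then every sequence of shortlist models with overhead $u$ and $t\le C^{r+o(1)}$ has $\PP[y\in\mathcal L(x)]=O(1/\log C)$, in every dimension $d$.
\item[(b)] Suppose that the reverse strict inequality holds, $r>0$ and $d/\log C\to\infty$. Then there are models with overhead $u$, $H=h=1$ and $t\le C^r$ that have $\PP[y\in\mathcal L(x)]\to1$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. It starts from the cell sampling method of \cite{PTW}, which reveals a small part of the memory. A query that makes polynomially many reads almost never lies inside the revealed part. We therefore let individual searches survive and give them importance weights. The sampling rates adapt to the surviving searches, so that the success probability becomes a martingale with small increments.

Part (a) has three consequences for Euclidean unit balls and any fixed margin $\gamma<1$, obtained by letting $\alpha$ decrease to $\gamma$.
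\begin{itemize}
\item An inexact margin oracle with error below $\gamma$, asked about $x$ with a wrong label, must find $y$. If it is a shortlist model of overhead $0$ with constant success probability, it needs $C^{1-\gamma^2-o(1)}$ searches.
\item With constant $h$, and $t,b,H\le C^{o(1)}$, constant success probability requires size $C^{1+(\gamma^{-2}-1)/h-o(1)}$.
\item Let a negative sampler be a single randomized search of overhead $0$, and let $r<1-\gamma^2$. On the hard distribution, it proposes the top class with probability at least $C^{-r}$ for only an $O(1/\log C)$ fraction of inputs. To see this, run $\lceil C^r\rceil$ independent copies on the same memory.
\end{itemize}

The argument extends to predictors that form no shortlist. In a \emph{voting model}, search $i$ outputs a vector $v_i(x)\in[0,1]^C$, and the score is $f(x,y)=\frac1t\sum_iv_i(x)_y$. Output codes with Hamming decoding and averaged forests have this form. Decoding is free.

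\begin{theorem}\label{thm:vote}
Under \eqref{eq:curve} there is $\delta_0>0$ such that the following holds. On the random instance, every sequence of voting models with overhead $u$ and $t\le C^{r+o(1)}$ has $\E L_\rho(f)\ge1-O(1/\log C)$ for all $\rho\ge C^{-\delta_0}$.
\end{theorem}

The zero score has hinge risk $1$, so at these scales voting gains essentially nothing.

\paragraph{$\ell_1$-regularization.}
We now treat $\ell_1$ weights with $\ell_2$ features, together with every other pair that has $\kappa=0$. Algorithm \ref{alg} makes the inexact margin update of \cite{BS} on truncated inputs, using the index of Theorem \ref{thm:index}.

\begin{algorithm}[h]
\caption{Inexact margin training with a pattern index}\label{alg}
\begin{algorithmic}
\STATE $\mathbf W:=0$; $\eta:=\sqrt{C/(2n)}$; build the index with parameters $k$, $R$ and accuracy $\varepsilon\rho$
\STATE Draw $T$ uniformly from $\{0,\dots,n-1\}$
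\FOR{$i=1,\dots,T$}
\STATE $z:=x_i^{[k]}$; use the index to find $y'\ne y_i$ maximizing $\ip{\hat\omega_{y'}}z$
\IF{$\ip{\omega_{y_i}-\omega_{y'}}z<\rho$}
\STATE $\omega_{y_i}:=\omega_{y_i}+\eta z$; \ $\omega_{y'}:=\omega_{y'}-\eta z$
\STATE Project both vectors on the Euclidean ball of radius $R$ and update the index
\ENDIF
\ENDFOR
\STATE Return the rule $\hat y(x)$ that uses the index to maximize $\ip{\hat\omega_y}{x^{[k]}}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learn}
Let $(\XX,\WW)$ be symmetric with $\kappa=0$, and let $\varepsilon,\rho\in(0,1]$. Choose $k$ with $\tau(k)\le\varepsilon\rho$. Let $R=1$ if both sets lie in the Euclidean unit ball, and $R=\sqrt k$ otherwise. Given $n$ i.i.d.\ examples from any $\DD$, Algorithm \ref{alg} satisfies
\[
\PP[\hat y(x)\ne y]\le\inf_{\mathbf W^*\in\WW^C}L_\rho(\mathbf W^*)+5\varepsilon+\frac{R^2}\rho\sqrt{\frac{2C}n},
\]
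where the probability includes the training. With $A=(2k/(\varepsilon\rho))^{O(k)}$, initialization takes time $AC$, a training step takes time $O(\nnz(x))+A\log C$, and a prediction takes time $O(\nnz(x))+A$. The final model occupies $AC$ words. For $\ell_1$ weights and $\ell_2$ features one can take $R=1$ and $k=\lceil(\varepsilon\rho)^{-2}\rceil$.
\end{theorem}

\begin{proof}
Imagine running all $n$ steps, and let $\mathbf W_i$ be the weights before step $i$. With $z$ and $y'$ from that step, put $g_i(\mathbf W)=(1-\ip{\omega_{y_i}-\omega_{y'}}z/\rho)_+$. These convex functions have subgradients of norm at most $G=\sqrt2R/\rho$. Let $\mathbf U$ be $\mathbf W^*$ with each class vector truncated to $k$ entries. It is feasible, and $\|\mathbf U\|_F\le D=R\sqrt C$. The algorithm is projected online gradient descent with step $D/(G\sqrt n)$, so the standard regret bound \cite{Zin} gives
\[
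\sum_ig_i(\mathbf W_i)\le\sum_ig_i(\mathbf U)+DG\sqrt n .
\]
Truncation changes each score by at most $2\varepsilon\rho$. Hence $g_i(\mathbf U)$ exceeds the hinge loss of $\mathbf W^*$ on example $i$ by at most $4\varepsilon$.

If the rule given by $\mathbf W_i$ misclassifies $x_i$, the rounded score of $y'$ is at least that of $y_i$, and so $g_i(\mathbf W_i)\ge1-\varepsilon$. The error indicator is therefore at most $g_i(\mathbf W_i)+\varepsilon$. Since $\mathbf W_i$ is independent of example $i$, averaging gives the risk bound.

For the running time, $x^{[k]}$ is found by linear-time selection. As in \cite{Peg}, store each $\omega_y$ as a scalar times a hash table, together with its norm. Projection only shrinks entries, so the new $\hat\omega_y$ is supported in the union of its old support and $\supp z$. It can thus be computed in time $A$. The rest is Theorem \ref{thm:index}. The final model keeps only the rounded vectors and the root dictionary.
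\end{proof}

The constant $A$ grows exponentially as the margin shrinks. For shortlist models of overhead $0$, this locates the transition almost exactly.

\begin{corollary}\label{cor}
Take the unit balls of $\ell_p$ and $\ell_q$ with fixed $\theta=1/p+1/q-1>0$, and let the margin $\gamma$ depend on $C$.
\begin{enumerate}
\item[(a)] If $\gamma^{-1/\theta}=o(\log C/\log\log C)$, then shortlist models with overhead $0$ and $t=C^{o(1)}$ succeed with probability $1-1/C$ on all $\gamma$-separable distributions.
\item[(b)] If $\gamma^{-1/\theta}/\log C\to\infty$ and $r<1$ is fixed, then every sequence of shortlist models with overhead $0$ and $t\le C^r$ has success probability $O(1/\log C)$ on some $\gamma$-separable distributions.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), the proof of Theorem \ref{thm:main}(a) has $k=O(\gamma^{-1/\theta})$, so $A=C^{o(1)}$. For (b), fix $0<\alpha<\sqrt{1-r}$ and let $d=\lfloor(\alpha/(2\gamma))^{1/\theta}\rfloor$, so that $d/\log C\to\infty$. In the random instance, scale features by $d^{-1/p}$ and weights by $d^{-1/q}$. By \eqref{eq:margin}, the margin is at least $d^{-\theta}\alpha/2\ge\gamma$ except with probability $1/C$. Conclude as in Theorem \ref{thm:main}(b).
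\end{proof}

\section{Results}

Table \ref{tab} collects the bounds for features in the Euclidean unit ball. At a fixed margin, bounding each class vector in $\ell_q$ for any $q<2$ makes the shortlist length independent of $C$. At $q=2$ a power of $C$ remains, even at margin $0.99$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Class vectors & Margin $\gamma$ & Number of searches & Source\\ \hline\hline
$\ell_2$ & fixed, below $1$ & at least $C^{1-\gamma^2-o(1)}$ & Theorem \ref{thm:main}(b)\\
$\ell_q$, $1\le q<2$ & fixed & $O(1)$ & Theorem \ref{thm:main}(a)\\
$\ell_1$ & $\gg\sqrt{\log\log C/\log C}$ & $C^{o(1)}$ & Corollary \ref{cor}(a)\\
$\ell_1$ & $\ll1/\sqrt{\log C}$ & at least $C^{1-o(1)}$ & Corollary \ref{cor}(b)\\ \hline
\end{tabular}
\caption{Worst-case cost of shortlist models with overhead $0$.}\label{tab}
\end{table}

The curve \eqref{eq:curve}, the random instance and the use of hypercontractivity come from \cite{ALRW,ALRW2}. What is new in Theorem \ref{thm:lower}(a) is that the curve survives learned routing and adaptive access to a shared memory. This proves one form of the data-dependent extension conjectured there. Other related results concern different restrictions: label trees and codes with linear nodes \cite{DSS}, greedy graph search \cite{Dal}, and the communication cost of a single inner product in a symmetric norm \cite{ABF}.

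\section{Conclusion}

For symmetric constraints, flatness decides whether shortlist models of overhead $0$ can handle every fixed margin at a cost independent of $C$. When they can, training is also possible in logarithmic time per example. When they cannot, a power of $C$ is needed however the model is trained.

The results have two limitations. The constants in Algorithm \ref{alg} are far too large for practical use. Also, the lower bounds do not cover searches that communicate, such as beam search with a global ranking, or searches with many jumps, such as long walks in a small-world graph. Some restriction is necessary, since function inversion can improve on the hashing curve \cite{McC}.

\appendix
\section{Appendix: Proofs of Theorems \ref{thm:lower} and \ref{thm:vote}}

\subsection{Sampling the memory}

Assume \eqref{eq:curve}, and let $C$ be large. Our bounds are uniform in the shared random string, so we fix it. The memory is then a function of $\mathbf W$. Let $\mu$ be the uniform measure on $\{\pm1\}^d$. Write $x\sim w$ for a copy of $w$ whose signs are flipped independently with probability $(1-\alpha)/2$, and let $Tg(w)=\E_{x\sim w}g(x)$. Put
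\[
N=\frac C{bH},\qquad \pi=\min\{1,N/M\},\qquad \Lambda=\pi^{-h}.
\]
Then $N=C^{1-o(1)}$ and $\Lambda\le C^{u+o(1)}$.

In this appendix $q>1$ and $p=1+\alpha^2(q-1)$ are exponents of norms on $(\{\pm1\}^d,\mu)$. The hypercontractive inequality \cite{OD} states that $\|Tg\|_q\le\|g\|_p$. We have
\[
1-p/q-(p-1)u=(1-\alpha^2)(1-1/q)-\alpha^2(q-1)u .
\]
The supremum of this expression over $q>1$ is $(\sqrt{1-\alpha^2}-\alpha\sqrt u)^2$, which exceeds $r$. Fix $q$ for which the expression exceeds $r$. Then there is a constant $a>0$ such that
\begin{equation}\label{eq:hyper}
0\le g\le\Lambda\ \text{ and }\ \E_\mu g\le t/N
\quad\Longrightarrow\quad
\E_\mu(Tg)^q\le(\Lambda^{p-1}t/N)^{q/p}\le C^{-1-a}.
\end{equation}

We reveal cells in rounds $j=1,\dots,H$. Each pair $(i,x)$ of a search and an input carries a weight $\lambda_j(i,x)$, with $\lambda_0=1$. In round $j$, every pair that has positive weight and has not finished \emph{requests} the cell of its $j$th read. For a requested cell $c$, let $g_{j,c}(x)$ be the largest weight $\lambda_{j-1}(i,x)$ among the searches $i$ that request $c$ on input $x$, or zero if there is none. Let $s^-_{j,c}=1$ if $c$ is a root, and $s^-_{j,c}=s_{j-1,c'}$ if $c$ has parent $c'$. Define
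\[
\pi_{j,c}=\min\Big\{1,\ \max\Big\{\frac{\pi}{s^-_{j,c}},\ \frac Nt\,\E_\mu g_{j,c}\Big\}\Big\},
\qquad s_{j,c}=s^-_{j,c}\,\pi_{j,c}.
\]
Thus $s_{j,c}$ is the product of the sampling rates since the last jump. Each requested cell is \emph{kept} independently with probability $\pi_{j,c}$. A pair that requests $c$ has its weight divided by $\pi_{j,c}$ if $c$ is kept, and set to zero otherwise. Finished pairs retain their weights. Given $\mathbf W$, each $\lambda_j(i,x)$ is a martingale with mean $1$.

By induction $s_{j,c}\ge\pi$. For a pair requesting $c$, the number $\lambda_{j-1}/\pi_{j,c}$ is a product of at most $h$ factors of the form $1/s$, one for each jump. It is therefore at most $\Lambda$. Consequently,
\begin{equation}\label{eq:light}
\text{if }\pi_{j,c}<1,\text{ then }\bar g_{j,c}:=g_{j,c}/\pi_{j,c}\text{ satisfies the hypotheses of \eqref{eq:hyper}.}
\end{equation}

Let $\Xi$ list the addresses and contents of the cells kept in each round. A pair with positive weight has read only kept cells, and the parent of the target of a descent is the cell it read last. By induction on $j$, all requests, rates and weights are functions of $\Xi$. So are the outputs of the pairs with $\lambda_H>0$.

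\begin{lemma}\label{lem:info}
For each round, $\E\sum_c\pi_{j,c}\le2N$, where the sum is over requested cells. Moreover, if the sets $B_y\subseteq\{\pm1\}^d$ are functions of $\Xi$ with $\mu(B_y)\le\beta<1$, then for uniform $y$,
\[
\PP[\omega_y\in B_y]\le8/\log_2(1/\beta).
\]
\end{lemma}
\begin{proof}
Since $\sum_cg_{j,c}(x)\le\sum_i\lambda_{j-1}(i,x)$, the terms $\frac Nt\E_\mu g_{j,c}$ have expected sum at most $N$. Next, for every cell $c$,
\[
\E\big[\mathbf 1\{c\text{ is kept in round }j\}/s_{j,c}\big]
=\E\big[\mathbf 1\{c\text{ is requested in round }j\}/s^-_{j,c}\big]\le1 .
\]
The inequality is clear for a root. For other cells it follows by induction, because $c$ is requested only if its parent was kept in round $j-1$. So the terms $\pi/s^-_{j,c}$ have expected sum at most $\pi M\le N$. This proves the first claim.

We can encode $\Xi$ in a prefix-free way with $2b+1$ bits per kept cell and one more bit per round. Its entropy is at most $2NH(2b+1)+H\le7C$. The $\omega_y$ are independent, so $\sum_yI(\omega_y;\Xi)\le7C$. The event $\omega_y\in B_y$ has probability at most $\beta$ under the product of the marginals. By data processing,
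\[
I(\omega_y;\Xi)\ge\PP[\omega_y\in B_y]\log_2(1/\beta)-1 .
\]
Averaging over $y$ proves the second claim.
\end{proof}

Although $\Xi$ holds only $O(1)$ bits per class, the surviving searches reproduce the average behavior of the full model on most classes.

\begin{lemma}\label{lem:stable}
Let $y$ be uniform. There are a constant $\delta\in(0,1)$ and an event $\mathcal E$ of probability $1-O(1/\log C)$ with the following property. Let the real coefficients $\psi_y(i,x)$ be any functions of $\mathbf W$ with $\sum_i|\psi_y(i,x)|\le1$ for all $x,y$, and put
\[
F_j=\E_{x\sim\omega_y}\sum_i\psi_y(i,x)\lambda_j(i,x).
\]
Then $\E\big[\mathbf 1_{\mathcal E}|F_H-F_0|\big]\le C^{-\delta}$.
\end{lemma}
\begin{proof}
Define
\[
Z_j(w)=\sum_{c:\ \pi_{j,c}<1}\pi_{j,c}\,\big(T\bar g_{j,c}(w)\big)^q,
\]
which is determined by the rounds before $j$. By \eqref{eq:hyper}, \eqref{eq:light} and Lemma \ref{lem:info},
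\[
\E\,\E_\mu\sum_jZ_j\le2NH\,C^{-1-a}\le2C^{-a}.
\]
Let $B=\{w:\sum_jZ_j(w)>C^{-a/2}\}$. By two applications of Markov's inequality, $\mu(B)\le C^{-a/4}$ except with probability $2C^{-a/4}$. Apply Lemma \ref{lem:info} to $B$, replaced by the empty set in the exceptional case. It shows that $\mathcal E=\{\omega_y\notin B\}$ has probability $1-O(1/\log C)$.

Now condition on $\mathbf W$, $y$ and the rounds before $j$. Let $e_c$ be the part of $F_{j-1}$ contributed by the pairs that request $c$, and let $\xi_c$ indicate that $c$ is kept. Then
\[
F_j-F_{j-1}=\sum_{c:\ \pi_{j,c}<1}e_c\Big(\frac{\xi_c}{\pi_{j,c}}-1\Big),
\qquad |e_c|\le Tg_{j,c}(\omega_y)=\pi_{j,c}\,T\bar g_{j,c}(\omega_y).
\]
The summands are independent and centered. Also, $V_j=\sum_c|e_c|$ has unconditional mean at most $1$, since all weights have mean $1$.

Let $\eta=C^{-a/(2q)}$. The cells with $T\bar g_{j,c}(\omega_y)\le\eta$ contribute variance at most $\sum e_c^2/\pi_{j,c}\le\eta V_j$. The remaining cells contribute expected absolute value at most $2\sum|e_c|\le2\eta^{1-q}Z_j(\omega_y)$. The event $Z_j(\omega_y)\le C^{-a/2}$ contains $\mathcal E$ and is determined by the conditioning. Therefore
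\[
\E\big[\mathbf 1_{\mathcal E}|F_j-F_{j-1}|\big]\le\E\sqrt{\eta V_j}+2\eta^{1-q}C^{-a/2}\le\sqrt\eta+2\eta .
\]
Summing over the $H=C^{o(1)}$ rounds completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

(a) Let $\psi_y(i,x)=1$ if $i$ is the first search that outputs $y$ on input $x$, and $0$ otherwise. Then $F_0=\PP_{x\sim\omega_y}[y\in\mathcal L(x)]$. Let $g_y(x)$ be the largest weight $\lambda_H(i,x)$ of a search that outputs $y$, or zero if there is none. This function is determined by $\Xi$. It satisfies $g_y\le\Lambda$ and $F_H\le Tg_y(\omega_y)$.

Each search outputs one label, so $\E\sum_y\E_\mu g_y\le t$. For uniform $y$, it follows that $\E_\mu g_y>t/N$ with probability at most $N/C\le1/\log_2C$. In that case put $B_y=\emptyset$. Otherwise put $B_y=\{w:Tg_y(w)>1/\log C\}$, which has measure at most $1/C$ by \eqref{eq:hyper}. By Lemma \ref{lem:info}, $F_H\le1/\log C$ except with probability $O(1/\log C)$. Since $F_0\le1$, Lemma \ref{lem:stable} gives
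\[
\E F_0\le\PP[\mathcal E^c]+\PP[F_H>1/\log C]+1/\log C+C^{-\delta}=O(1/\log C).
\]

(b) We check that the spherical filters of \cite{ALRW} fit Definition \ref{def:model}. It suffices to treat $u>0$, since the case $u=0$ then follows by letting $u$ tend to zero slowly. By decreasing $u$, we may assume $\alpha\sqrt u<\sqrt{1-\alpha^2}$. Choose $u'\in(0,u)$ such that $r'=(\sqrt{1-\alpha^2}-\alpha\sqrt{u'})^2$ satisfies $r'+u-u'<r$. Put
\[
\ell=\sqrt{2\ln C},\qquad s=\alpha+\sqrt{(1-\alpha^2)u'},\qquad\text{so that } s^2=1+u'-r'.
\]

Scale all vectors to unit length, and draw $M=\lceil C^{1+u}\rceil$ shared standard Gaussian vectors $G_c$. Cell $c$ lists the classes $y'$ with $\ip{G_c}{\omega_{y'}}\ge\ell$, up to a capacity $K$ chosen below. A query reads the cells with $\ip{G_c}x\ge s\ell$, using one search per slot. The expected number of such cells is $O(C^{r'+u-u'})$.

With high probability $\ip{\omega_y}x=\alpha+o(1)$. Decompose $G_c$ along $\omega_y$ and along the part of $x$ orthogonal to it. This shows that a given cell passes both tests, for $\omega_y$ and for $x$, with probability at least
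\[
\PP[\zeta\ge\ell]\;\PP\big[\zeta\ge(\sqrt{u'}+o(1))\ell\big]=C^{-1-u'-o(1)},
\]
where $\zeta$ is standard normal. So with high probability some cell passes both. Take the first such cell.

Since $\log M=o(d)$, with high probability all $\|G_c\|_2^2\le(1+o(1))d$. The other class vectors are independent of $x$, $\omega_y$ and the $G_c$. By Hoeffding's inequality, each of them enters this cell with probability at most $C^{-1+o(1)}$. Hence for a suitable $K=C^{o(1)}$, the cell overflows with probability $o(1)$. By Markov's inequality, $C^r$ searches cover all the required slots with high probability. \qed

\subsection{Proof of Theorem \ref{thm:vote}}

Take $\delta$ from Lemma \ref{lem:stable}, and split the labels into groups of size $K=\lceil C^{\delta/4}\rceil$. The fewer than $K$ leftover labels can be ignored. For a label $y'$ define
\[
\Gamma_{y'}(w)=\E_{x\sim w}\frac1t\sum_i\lambda_H(i,x)\,v_i(x)_{y'},
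\]
a function determined by $\Xi$. Apply Lemma \ref{lem:stable} with $\psi_y(i,x)=v_i(x)_{y'}/t$, once for each of the $K$ positions of $y'$ in the group of $y$. By Markov's inequality and a union bound, except with probability $O(1/\log C)$,
\[
\big|\Gamma_{y'}(\omega_y)-\E_{x\sim\omega_y}f(x,y')\big|\le C^{-\delta/2}
\quad\text{for all $y'$ in the group of $y$.}
\]

Let $B_y$ be the set of $w$ at which $\Gamma_y$ is strictly the largest in its group. Within a group these sets are disjoint, so at most $\sqrt K$ of them have measure above $K^{-1/2}$. Lemma \ref{lem:info}, applied to the others, gives $\PP[\omega_y\in B_y]=O(1/\log C)$.

Outside these exceptional events, some $y'\ne y$ in the group has $\Gamma_{y'}(\omega_y)\ge\Gamma_y(\omega_y)$. Then
\[
\E_{x\sim\omega_y}m_f(x,y)\le\E_{x\sim\omega_y}\big[f(x,y)-f(x,y')\big]\le2C^{-\delta/2}.
\]
The hinge risk on class $y$ is then at least $1-2C^{-\delta/2}/\rho$. Taking $\delta_0=\delta/4$ proves the theorem. \qed

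\end{document}
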